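\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent\ignorespaces}

\title{A sharp threshold for the coincidence of optimal completions in large pairwise comparison matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

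\begin{document}
\maketitle

\noindent{\small ``\emph{More is different.}''\footnote{~Source: the title of \citet{Anderson1972}.}}

\begin{abstract}
\noindent
The logarithmic least squares and the eigenvalue optimal completions of an incomplete pairwise comparison matrix are known to be equal up to order four, and they can differ from order five. We ask whether they agree again in large matrices. Let the known comparisons have independent lognormal errors with parameter $\sigma$, and let them form a well connected graph with $n$ vertices and average degree $d \ge 4$. The two completions are proven to agree asymptotically in all entries if and only if $d$ grows faster than $\exp(\sigma\sqrt{2\log n})$. Below this threshold, their largest ratio diverges. At the threshold, for nearly regular graphs, it converges to the root of an explicit cubic equation. Agreement of the completions does not carry over to the priorities: the eigenvector method distorts the true weights by an explicit factor determined by the graph, which disappears if and only if the degrees differ by $o(n)$.

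\medskip\noindent\textit{Keywords}: Analytic Hierarchy Process (AHP); eigenvalue method; incomplete pairwise comparisons; logarithmic least squares method; sharp threshold

\medskip\noindent\textbf{\emph{MSC} class}: 15B48, 60B20, 62J15, 90B50

\medskip\noindent\textbf{\emph{JEL} classification number}: C13, C44
\end{abstract}

\section{Introduction} \label{Sec1}

Priorities are usually derived from a pairwise comparison matrix by the eigenvector method \citep{Saaty1977} or by the logarithmic least squares method \citep{CrawfordWilliams1985}. For a complete matrix of a fixed order, much is known about their relationship. They are close when the judgements are nearly consistent \citep{GenestRivest1994, KulakowskiMazurekStrada2022}, while they can produce arbitrarily different rankings of four or more alternatives \citep{Tran2013}.

Both methods can also fill in missing comparisons. The first chooses them to minimise the dominant eigenvalue \citep{ShiraishiObataDaigo1998}, and the second uses the ratios of the least squares weights. Each completion is unique when the graph of known comparisons is connected \citep{BozokiFulopRonyai2010}. \citet{CsatoAgostonBozoki2024} have discovered that the two completions are identical for at most four alternatives, and they give a matrix of order five where this fails. These are also the results on the relation between the two completions that are reported in the recent survey of \citet{CsatoBozoki2026}. A numerical comparison of completion methods can be found in \citet{TekileBrunelliFedrizzi2023}.

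Missing entries are, however, most common in large problems. For example, \citet{Csato2013} applies both methods to 149 chess teams, and \citet{ChaoKouLiPeng2018} rank 1544 Go players. In a large matrix, each missing entry is estimated from many indirect comparisons, so errors may be expected to average out under either method. Does the coincidence that is lost at order five return as the order grows?

We answer this question in the classical model of independent lognormal errors \citep{deJong1984, CrawfordWilliams1985}. The decisive quantity is the number of comparisons per alternative, and its critical value is
\[
T_n = \exp\left(\sigma\sqrt{2\log n}\right),
\]
where $n$ is the number of alternatives and $\sigma$ is the standard deviation of the logarithmic errors. This is larger than every power of $\log n$ and smaller than every positive power of $n$. According to Theorem~\ref{Theo1}, the completions agree asymptotically above the threshold and diverge below it, and their discrepancy can be computed at the threshold. Theorem~\ref{Theo2} identifies the priorities above the threshold. The least squares weights converge to the true ones, but the eigenvector method can have a systematic bias in favour of frequently compared alternatives, even though all its estimates of the missing entries are asymptotically correct.

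To our knowledge, the eigenvalue optimal completion has not been analysed in this limit. The statistical theory of large comparison graphs includes strong error bounds in the Bradley--Terry model \citep{SimonsYao1999, HendrickxOlshevskySaligrama2019, YangMa2026}, but these concern binary outcomes and other estimators. The difficulty specific to our problem is that the completion depends exponentially on the errors, and also on an eigenvector of the completed matrix itself.

Section~\ref{Sec2} introduces the model and the optimality conditions. Section~\ref{Sec3} states and proves the two theorems, and Section~\ref{Sec4} discusses their implications.

\section{Basic definitions} \label{Sec2}

An unknown comparison is marked by $\ast$. The all-ones matrix is denoted by $\mathbf{J}$, and the Euclidean norm by $\|\cdot\|$.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
An $n \times n$ matrix $\mathbf{A}=[a_{ij}]$ with unit diagonal is an \emph{incomplete pairwise comparison matrix} if, for any $i \neq j$, either $a_{ij}=a_{ji}=\ast$, or $a_{ij}>0$ and $a_{ji}=1/a_{ij}$. A \emph{completion} replaces each pair of missing entries by a positive number and its reciprocal.
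\end{definition}

\begin{definition}
\emph{Comparison graph}:
The \emph{comparison graph} $G=(V,E)$ has the alternatives as vertices and the known comparisons as edges. The set of neighbours of $i$ is $N(i)$, its degree is $d_i$, and the average degree is $d=2|E|/n$.
\end{definition}

The graph is always assumed to be connected. For $\bx \in \R^n$, define the residuals
\[
r_{ij}(\bx)=
\begin{cases}
\log a_{ij}-x_i+x_j & \text{if } j \in N(i),\\
0 & \text{otherwise.}
\end{cases}
\]
Note that $r_{ji}(\bx)=-r_{ij}(\bx)$.

\begin{definition}
\emph{Logarithmic least squares optimal completion}:
Let $\by$ minimise $\sum_{i,j} r_{ij}(\by)^2$, that is, let
\begin{equation} \label{eq_LS}
\sum_j r_{ij}(\by)=0 \qquad \text{for all } i.
\end{equation}
The \emph{logarithmic least squares weights} are $w_i^{LS}=\e^{y_i}$, and the corresponding completion $\mathbf{B}=[b_{ij}]$ has $b_{ij}=\e^{y_i-y_j}$ in each missing position.
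\end{definition}

\begin{definition}
\emph{Eigenvalue optimal completion}:
The \emph{eigenvalue optimal completion} $\mathbf{C}=[c_{ij}]$ is the completion with the smallest dominant eigenvalue $\lambda_{\max}$. Its positive right and left eigenvectors are denoted by $\mathbf{w}^R$ and $\mathbf{w}^L$. The \emph{eigenvector method} uses $\mathbf{w}^R$ as the weight vector.
\end{definition}

\begin{lemma} \label{Lemma1}
If $G$ is connected, then $\mathbf{B}$ and $\mathbf{C}$ exist and are unique. The dominant eigenvalue of a completion is a convex function of the logarithms of the missing entries.
\end{lemma}

\begin{proof}
These results are due to \citet[Section~3, Theorems~2 and 4]{BozokiFulopRonyai2010}.
\end{proof}

The first-order conditions for $\mathbf{C}$ follow from the usual formula for the derivative of a simple eigenvalue, which has been applied to pairwise comparisons by \citet{Harker1987}. We write them in a form that resembles \eqref{eq_LS}. Let $\bH(\bx)=[\cosh r_{ij}(\bx)]$, a symmetric matrix whose entries are at least one.

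\begin{lemma} \label{Lemma2}
The system
\begin{equation} \label{eq_EV}
\sum_j v_j \sinh r_{ij}(\bx)=0 \quad \text{for all } i, \qquad\qquad \bH(\bx)\bv=\lambda\bv
\end{equation}
has a solution with $\bx\in\R^n$, $\lambda \in \R$, and a positive vector $\bv$. For any such solution, $c_{ij}=\e^{x_i-x_j}$ in each missing position, $\lambda=\lambda_{\max}(\mathbf{C})$, and, up to scalar multiples, $w_i^R=v_i\e^{x_i}$ and $w_i^L=v_i\e^{-x_i}$.
\end{lemma}

\begin{proof}
The positive right and left eigenvectors of any completion $[\tilde a_{ij}]$ can be written as $p_i=v_i\e^{x_i}$ and $q_i=v_i\e^{-x_i}$. The derivative of $\lambda_{\max}$ with respect to the logarithm of a missing entry $\tilde a_{ij}=1/\tilde a_{ji}$ is
\[
\frac{q_i\tilde a_{ij}p_j-q_j\tilde a_{ji}p_i}{\mathbf{q}^\top\mathbf{p}}
=\frac{2v_iv_j\sinh(\log\tilde a_{ij}-x_i+x_j)}{\|\bv\|^2}.
\]
By Lemma~\ref{Lemma1}, the completion equals $\mathbf{C}$ if and only if $\tilde a_{ij}=\e^{x_i-x_j}$ in all missing positions.

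Now take any $\bx$ and any positive $\bv$, and fill the missing positions by $\e^{x_i-x_j}$. The vectors $[v_i\e^{x_i}]$ and $[v_i\e^{-x_i}]$ are right and left eigenvectors of this matrix for the eigenvalue $\lambda$ if and only if $\sum_j \e^{\pm r_{ij}(\bx)}v_j=\lambda v_i$ holds for all $i$ and both signs. Taking sums and differences gives \eqref{eq_EV}. Both claims follow because a positive eigenvector belongs to the dominant eigenvalue.
\end{proof}

For a fixed $\bv$, the first part of \eqref{eq_EV} is a matrix balancing problem in the sense of \citet{Osborne1960}.

\begin{definition}
\emph{Discrepancy}:
The \emph{discrepancy} of the two optimal completions is $\Gamma=\max_{i,j} c_{ij}/b_{ij}$.
\end{definition}

By reciprocity, $1/\Gamma \le c_{ij}/b_{ij}\le\Gamma$ for all $i,j$. The theorem of \citet{CsatoAgostonBozoki2024} says that $\Gamma=1$ if $n\le4$.

\begin{definition}
\emph{Lognormal model}:
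Fix $\sigma>0$. For each $n$, take a connected graph $G_n$ on $n$ vertices and arbitrary true weights $\omega_1,\dots,\omega_n>0$. In the \emph{lognormal model}, the known entries are
\[
a_{ij}=\frac{\omega_i}{\omega_j}\,\e^{\eps_{ij}},
\]
where $\eps_{ji}=-\eps_{ij}$, and the errors of different edges are independent normal variables with mean $0$ and variance $\sigma^2$. We write $\kappa=\mathbb{E}\,\e^{\eps_{ij}}=\e^{\sigma^2/2}$.
\end{definition}

If each $a_{ij}$ is multiplied by $\omega_j/\omega_i$, then so are $b_{ij}$ and $c_{ij}$, while $w_i^{LS}$, $w_i^R$, and $1/w_i^L$ are divided by $\omega_i$. Therefore, $\omega_i=1$ and $\log a_{ij}=\eps_{ij}$ will be assumed in the lemmas and proofs below.

\begin{definition}
\emph{Well connected graphs}:
The graphs $G_n$ are \emph{well connected} if there is a constant $K\ge1$ such that, for all large $n$,
\begin{itemize}
\item $d/K\le d_i\le Kd$ for each vertex $i$;
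\item at least $d|S|/(\log n)^K$ edges leave each set $S$ of at most $n/2$ vertices.
\end{itemize}
They are \emph{nearly regular} if $\max_i|d_i/d-1|\to0$.
\end{definition}

\begin{example} \label{Examp1}
Regular expander graphs have both properties. Suppose next that each pair is compared with probability $p$, independently of the other pairs and of the errors. If $np/\log n\to\infty$, the Chernoff bound shows that the graph is well connected and nearly regular with probability tending to one. If only $np\ge2\log n$ is assumed, it is still connected and has maximum degree $O(d)$ with probability tending to one.
\end{example}

All limits are taken as $n\to\infty$, and \emph{with high probability} means with probability tending to one. The bounds hidden in $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over vertices and edges.

\section{The main results} \label{Sec3}

A comparison of \eqref{eq_LS} and \eqref{eq_EV} suggests where the threshold lies. An error $\eps$ enters the first equation linearly, but it enters the second as $\sinh\eps$. Hence, under the eigenvalue approach, a single judgement can outweigh the other comparisons of an alternative when $\e^{|\eps|}$ is of order $d$. The largest among $n^{1+o(1)}$ errors is approximately $\sigma\sqrt{2\log n}=\log T_n$.

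\begin{theorem} \label{Theo1}
Consider the lognormal model, and let $T_n=\exp(\sigma\sqrt{2\log n})$.
\begin{enumerate}
\item[(a)] If the graphs are well connected and $d/T_n\to\infty$, then $\Gamma\to1$ in probability.
\item[(b)] If the graphs are well connected and $d/T_n\to\tau\in(0,\infty)$, then, with high probability, $\Gamma$ lies between two constants that are larger than one. If the graphs are also nearly regular, then $\Gamma$ converges in probability to the unique root $\gamma>1$ of
\[
\gamma(\gamma-1)^2=\frac{\e^{\sigma^2}}{\tau^2}.
\]
\item[(c)] If $d\ge4$, $\max_i d_i=O(d)$, and $d/T_n\to0$, then $\Gamma\to\infty$ in probability.
\end{enumerate}
In particular, for well connected graphs with $d\ge4$, the discrepancy converges to one in probability if and only if $d/T_n\to\infty$.
\end{theorem}

Part (c) requires no expansion property. Some lower bound on $d$ is needed because the two completions are equal if the graph is a tree.

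The proof is prepared by four lemmas. The first is a standard level set estimate; related arguments are used for paired comparisons by \citet{SimonsYao1999}, and for electrical networks by \citet{AlevAnariLauOveisGharan2018}.

\begin{lemma} \label{Lemma3}
Let the graphs be well connected, $n$ be large, $\mathbf{u}\in\R^n$, and $\eta>0$. Suppose that the numbers $\varphi_{ij}=-\varphi_{ji}$, defined on the edges, satisfy $\varphi_{ij}\ge u_i-u_j$ whenever $u_i>u_j$, and $|\sum_{j\in N(i)}\varphi_{ij}|\le\eta d$ for all $i$. Then
\[
\max_i u_i-\min_i u_i\le12K\eta(\log n)^{2K+1}.
\]
\end{lemma}

\begin{proof}
Put $h=(\log n)^{-K}$, and shift $\mathbf{u}$ so that zero is a median of its coordinates. For $t\ge0$, the set $S_t=\{i:u_i>t\}$ has at most $n/2$ elements. Since the edges inside $S_t$ cancel,
\[
\sum_{i\in S_t}\ \sum_{j\in N(i)\setminus S_t}(u_i-u_j)\le\sum_{i\in S_t}\ \sum_{j\in N(i)}\varphi_{ij}\le\eta d|S_t|.
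\]
The left-hand side has at least $hd|S_t|$ terms, all positive, and at most $hd|S_t|/2$ of them can reach $2\eta/h$. The other edges have at least $h|S_t|/(2K)$ distinct endpoints in $S_t$, none of which belongs to $S_{t+2\eta/h}$. Thus,
\[
|S_{t+2\eta/h}|\le\left(1-\frac{h}{2K}\right)|S_t|.
\]
Starting from $t=0$, the set becomes empty after $\lceil 2K(\log n)/h\rceil$ such steps, so $\max_iu_i\le6K\eta(\log n)/h^2$. The same argument applies to $-\mathbf{u}$ and $-\varphi$.
\end{proof}

\begin{lemma} \label{Lemma4}
If the graphs are well connected and $d\ge(\log n)^{4K+4}$, then $\max_iy_i-\min_iy_i=o(1)$ with high probability.
\end{lemma}

\begin{proof}
By \eqref{eq_LS}, $\sum_{j\in N(i)}(y_i-y_j)=\sum_{j\in N(i)}\eps_{ij}$. With high probability, all these sums are $O(\sqrt{d\log n})$. Apply Lemma~\ref{Lemma3} with $\mathbf{u}=\by$, $\varphi_{ij}=y_i-y_j$, and $\eta=O(\sqrt{(\log n)/d})$.
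\end{proof}

For the eigenvalue optimal completion, the large errors have to be separated from the rest. Call an edge \emph{heavy} if $\e^{|\eps_{ij}|}>d^{3/4}$. Let $U$ be the set of endpoints of heavy edges, and let $N'(i)$ consist of the neighbours joined to $i$ by an edge that is not heavy. The largest value of $\e^{|\eps_{ij}|}$ is denoted by $Q$.

The typical errors act through the deterministic matrix
\[
\mathbf{M}=\mathbb{E}\,\bH(\mathbf{0})=\mathbf{J}+(\kappa-1)\operatorname{Adj}(G_n),
\]
where $\operatorname{Adj}(G_n)$ is the adjacency matrix. Let $\mu$ be its dominant eigenvalue and $\bpi$ the positive eigenvector with $\sum_i\pi_i=n$, that is,
\begin{equation} \label{eq_pi}
\mu\pi_i=n+(\kappa-1)\sum_{j\in N(i)}\pi_j.
\end{equation}
The entries of $\mathbf{M}$ lie in $[1,\kappa]$, hence $n\le\mu\le\kappa n$ and $1/\kappa\le\pi_i\le\kappa$.

\begin{lemma} \label{Lemma5}
Let the graphs be well connected and $d/T_n\to\tau\in(0,\infty]$. The following statements hold with high probability.
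\begin{enumerate}
\item[(i)] For each $i$, at most one heavy edge has an endpoint in $N(i)$.
\item[(ii)] For each $i$ and both signs,
\[
\Bigl|\sum_{j\in N'(i)}\pi_j\e^{\pm\eps_{ij}}-\kappa\sum_{j\in N(i)}\pi_j\Bigr|\le d^{4/5},
\qquad
\sum_{j\in N'(i):\ \e^{|\eps_{ij}|}>d^{1/20}}\e^{|\eps_{ij}|}\le d^{4/5}.
\]
\item[(iii)] If $\tau=\infty$, then $Q=o(d)$. If $\tau<\infty$, then the two edges with the largest absolute errors satisfy $\e^{|\eps_{ij}|}/d=\kappa^2/\tau+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\Lambda=(\log d)^2/(2\sigma^2)$. Then $\log n\le(1+o(1))\Lambda$ and $\log d=o(\Lambda)$. An edge is heavy with probability at most $2\e^{-9\Lambda/16}$, and at most $K^2d^2$ edges meet $N(i)$. So (i) fails with probability at most $4nK^4d^4\e^{-9\Lambda/8}$, which tends to zero.

(ii) Each random sum can be written as a sum over $N(i)$ of independent terms that are $O(d^{3/4})$ and have bounded variance. As all moments of $\e^{|\eps_{ij}|}$ are finite, the expectations of the two sums are $\kappa\sum_{j\in N(i)}\pi_j+o(1)$ and $o(1)$. By Bernstein's inequality, a deviation of $d^{4/5}/2$ from the expectation has probability at most $2\exp(-cd^{1/20})$ for a constant $c>0$. This is $o(1/n)$ since $d$ grows faster than every power of $\log n$.

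(iii) Let $m=nd/2$ be the number of edges, and fix $\delta>0$. The number of absolute errors above $\sigma\sqrt{2\log m}+\delta$ is binomial with mean tending to zero. The number above $\sigma\sqrt{2\log m}-\delta$ is binomial with mean tending to infinity. Thus, the two largest absolute errors are $\sigma\sqrt{2\log m}+o(1)$ with high probability. By the concavity of the square root,
\[
\sigma\sqrt{2\log m}\le\sigma\sqrt{2\log n}+\frac{\sigma\log d}{\sqrt{2\log n}}
=\log d+\sigma^2-\left(1-\frac{\sigma}{\sqrt{2\log n}}\right)\log\frac{d}{T_n}.
\]
This gives $Q=o(d)$ if $\tau=\infty$. If $\tau<\infty$, then $\log d=O(\sqrt{\log n})$, and Taylor's formula shows that the inequality is an equality up to $o(1)$. The right-hand side is then $\log d+\sigma^2-\log\tau+o(1)$, and $\e^{\sigma^2}=\kappa^2$.
\end{proof}

Assume that these statements hold. By (i), distinct heavy edges have no common endpoint, their endpoints are not adjacent, and every vertex has at most two neighbours in $U$. The last property gives $|U|d/K\le\sum_{i\in U}d_i\le2n$. Together with (iii), this yields
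\begin{equation} \label{eq_QU}
Q=O(d),\qquad Q|U|=O(n).
\end{equation}

Since the heavy edges are separated, their effects can be computed one by one. For $\bv\in[1/(2\kappa),2\kappa]^n$, put $D_i=\kappa\sum_{j\in N(i)}v_j$ and define $\bz=\bz(\bv)$ as follows. If $i\notin U$, then $z_i=0$. If $(i,j)$ is a heavy edge, then $(z_i,z_j)$ is the unique minimiser of the strictly convex and coercive function
\[
v_iv_j\cosh(\eps_{ij}-z_i+z_j)+v_iD_i\cosh z_i+v_jD_j\cosh z_j.
\]
The first-order conditions are
\begin{equation} \label{eq_local}
v_j\sinh(\eps_{ij}-z_i+z_j)=D_i\sinh z_i,\qquad
v_i\sinh(\eps_{ij}-z_i+z_j)=-D_j\sinh z_j.
\end{equation}
A comparison with the value at $(0,0)$ gives $D_i(\cosh z_i-1)\le v_jQ$, hence
\begin{equation} \label{eq_z}
\max_i|z_i|=O\bigl(\sqrt{Q/d}\bigr)=O(1).
\end{equation}
The next lemma shows that these local corrections describe the whole eigenvalue optimal completion.

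\begin{lemma} \label{Lemma6}
Let the graphs be well connected and $d/T_n\to\tau\in(0,\infty]$. With high probability, \eqref{eq_EV} has a solution such that
\[
v_i=\pi_i+o(1),\qquad x_i=z_i(\bv)+o(1),\qquad \lambda=\mu+O(d^{4/5}).
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{Lemma5}. For a positive vector $\bv$, let
\[
F(\bx,\bv)=\bv^\top\bH(\bx)\bv,\qquad \psi(\bv)=\frac{\min_{\bx}F(\bx,\bv)}{\|\bv\|^2}.
\]
Adding a constant to all coordinates of $\bx$ does not change $F$. Since the graph is connected, $F(\cdot,\bv)$ is coercive and has a positive definite Hessian on the subspace $\sum_ix_i=0$. Its minimiser $\bx(\bv)$ is therefore unique up to an additive constant, and it is characterised by
\begin{equation} \label{eq_gradx}
\frac{\partial F}{\partial x_i}=-2v_i\sum_jv_j\sinh r_{ij}(\bx)=0 \qquad \text{for all } i.
\end{equation}
By the implicit function theorem, $\psi$ is smooth, and
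\begin{equation} \label{eq_gradv}
\frac{\partial\psi}{\partial v_i}=\frac{2}{\|\bv\|^2}\Bigl(\bigl[\bH(\bx(\bv))\bv\bigr]_i-\psi(\bv)v_i\Bigr).
\end{equation}
Thus, any critical point of $\psi$ provides a solution of \eqref{eq_EV} with $\lambda=\psi(\bv)$.

Write $g_i=v_i/\pi_i$, and let $\mathcal{K}$ be the cone of positive vectors with $\max_ig_i\le2\min_ig_i$. As $\psi$ is invariant under scaling, it has a maximiser over $\mathcal{K}$ in the compact set $\mathcal{V}=\{\bv\in\mathcal{K}:\sum_iv_i=n\}$. On $\mathcal{V}$, we have $1/2\le g_i\le2$ and $1/(2\kappa)\le v_i\le2\kappa$. Three steps show that the maximiser is an interior point of $\mathcal{K}$ with the required properties.

\step{Step 1: The minimiser $\bx(\bv)$ when $\bv$ is close to $\bpi$}
Let $\bv\in\mathcal{V}$ satisfy $\|\bv-\bpi\|^2=O(d^{4/5})$. We claim that, with a suitable additive constant,
\begin{equation} \label{eq_xz}
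x_i(\bv)=z_i(\bv)+o(1).
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation} \label{eq_l1}
\sum_{j\in N(i)}|v_j-\pi_j|=O(d^{9/10}).
\end{equation}
Split $N'(i)$ according to whether $\e^{|\eps_{ij}|}\le d^{1/20}$. By \eqref{eq_l1} and the second bound of Lemma~\ref{Lemma5}(ii), $\sum_{j\in N'(i)}|v_j-\pi_j|\e^{|\eps_{ij}|}=O(d^{19/20})$. The first bound of Lemma~\ref{Lemma5}(ii) now implies
\begin{equation} \label{eq_sums}
\sum_{j\in N'(i)}v_j\e^{\pm\eps_{ij}}=D_i+O(d^{19/20}).
\end{equation}
The vector $\bz$ is bounded, and $z_j\neq0$ for at most two neighbours of $i$. Consequently,
\begin{align*}
\sum_{j\in N'(i)}v_j\sinh r_{ij}(\bz)
&=\sum_{j\in N'(i)}v_j\sinh(\eps_{ij}-z_i)+O(d^{3/4})\\
&=-D_i\sinh z_i+O(d^{19/20}).
\end{align*}
If $i\notin U$, then $N'(i)=N(i)$ and $z_i=0$. If $i\in U$, then its only heavy edge contributes $D_i\sinh z_i$ by \eqref{eq_local}. In both cases, $\sum_jv_j\sinh r_{ij}(\bz)=O(d^{19/20})$.

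Put $\mathbf{u}=\bx(\bv)-\bz$ and
\[
\varphi_{ij}=4\kappa^2v_iv_j\bigl(\sinh r_{ij}(\bz)-\sinh r_{ij}(\bx(\bv))\bigr).
\]
On each edge, the two residuals differ by $u_i-u_j$. Since $4\kappa^2v_iv_j\ge1$ and the derivative of $\sinh$ is at least one, $\varphi_{ij}\ge u_i-u_j$ whenever $u_i>u_j$. By \eqref{eq_gradx}, Lemma~\ref{Lemma3} applies with $\eta=O(d^{-1/20})$. This proves \eqref{eq_xz} because $d$ grows faster than every power of $\log n$.

\step{Step 2: The maximiser of $\psi$ is close to $\bpi$}
Let $\mathbf{1}_U$ be the indicator of $U$. Lemma~\ref{Lemma5}(i) and (ii) give
\begin{equation} \label{eq_rows}
[\bH(\mathbf{0})\bpi]_i=\mu\pi_i+O\bigl(d^{4/5}+Q\mathbf{1}_U(i)\bigr),\qquad
\frac{\partial F}{\partial x_i}(\mathbf{0},\bpi)=O\bigl(d^{4/5}+Q\mathbf{1}_U(i)\bigr).
\end{equation}
By \eqref{eq_QU}, these error terms add up to $O(nd^{4/5})$ over all $i$. Step~1 applies to $\bpi$, so $\bx(\bpi)$ can be chosen to have bounded coordinates. The convexity of $F(\cdot,\bpi)$ yields
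\[
F(\bx(\bpi),\bpi)\ge F(\mathbf{0},\bpi)+\sum_i\frac{\partial F}{\partial x_i}(\mathbf{0},\bpi)\,x_i(\bpi)
=\mu\|\bpi\|^2+O(nd^{4/5}).
\]
From now on, let $\bv\in\mathcal{V}$ be a maximiser of $\psi$. Since $\|\bpi\|^2\ge n$,
\begin{equation} \label{eq_lower}
\psi(\bv)\ge\psi(\bpi)\ge\mu-O(d^{4/5}).
\end{equation}

For an upper bound, use the ground state identity for symmetric matrices, which follows from $2g_ig_j=g_i^2+g_j^2-(g_i-g_j)^2$:
\[
F(\mathbf{0},\bv)=\sum_i[\bH(\mathbf{0})\bpi]_i\,\pi_ig_i^2-\sum_{i<j}[\bH(\mathbf{0})]_{ij}\,\pi_i\pi_j(g_i-g_j)^2.
\]
The first sum is $\mu\|\bv\|^2+O(nd^{4/5})$ by \eqref{eq_rows}. The entries of $\bH(\mathbf{0})$ are at least one and $\sum_i\pi_i=\sum_i\pi_ig_i=n$, so the second sum is at least
\[
\sum_{i<j}\pi_i\pi_j(g_i-g_j)^2=n\sum_i\pi_i(g_i-1)^2\ge\frac{n}{\kappa}\|\bv-\bpi\|^2.
\]
It follows that
\[
\psi(\bv)\|\bv\|^2\le F(\mathbf{0},\bv)\le\mu\|\bv\|^2+O(nd^{4/5})-\frac{n}{\kappa}\|\bv-\bpi\|^2.
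\]
As $n\le\|\bv\|^2\le4\kappa^2n$, a comparison with \eqref{eq_lower} shows that $\psi(\bv)=\mu+O(d^{4/5})$ and $\|\bv-\bpi\|^2=O(d^{4/5})$. In particular, Step~1 applies to $\bv$.

\step{Step 3: The maximiser is a critical point}
Let $\bx=\bx(\bv)$ be normalised as in \eqref{eq_xz}. By \eqref{eq_pi},
\[
[\bH(\bx)\bv]_i-\mu\pi_i=\sum_{j\in N(i)}v_j\bigl(\cosh r_{ij}(\bx)-1\bigr)-(\kappa-1)\sum_{j\in N(i)}\pi_j.
\]
We check that this difference is $o(n)$. If $\tau<\infty$, then $\bx$ is bounded, so both sums are $O(d)=o(n)$ by \eqref{eq_QU} and \eqref{eq_sums}. If $\tau=\infty$, then $Q=o(d)$, and $x_i=o(1)$ by \eqref{eq_z} and \eqref{eq_xz}. Hence $\cosh r_{ij}(\bx)=(1+o(1))\cosh\eps_{ij}$, and the difference is $o(d)$ by \eqref{eq_l1} and \eqref{eq_sums}.

Let $g_i$ be the largest and $g_j$ the smallest of the ratios. A small decrease of $v_i$ keeps $\bv$ in $\mathcal{K}$, and so does a small increase of $v_j$. Therefore, $\partial\psi/\partial v_i\ge0\ge\partial\psi/\partial v_j$, and \eqref{eq_gradv} gives
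\[
\psi(\bv)\pi_ig_i\le\mu\pi_i+o(n),\qquad \psi(\bv)\pi_jg_j\ge\mu\pi_j-o(n).
\]
Since $\psi(\bv)=\mu+o(n)$ and $\mu\ge n$, all ratios are $1+o(1)$. Thus, $\bv$ lies in the interior of $\mathcal{K}$ for large $n$, and it is a critical point of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
In parts (a) and (b), Lemmas~\ref{Lemma2}, \ref{Lemma4}, and \ref{Lemma6} show that, with high probability,
\begin{equation} \label{eq_ratio}
\log\frac{c_{ij}}{b_{ij}}=z_i-z_j+o(1)\qquad\text{in all missing positions.}
\end{equation}

\step{Case (a): Above the threshold}
Here $Q=o(d)$, so the claim follows from \eqref{eq_z} and \eqref{eq_ratio}.

\step{Case (b): At the threshold}
The discrepancy is bounded by \eqref{eq_z} and \eqref{eq_ratio}. Orient each heavy edge $(i,j)$ so that $\eps_{ij}>0$. According to \eqref{eq_local}, the numbers $z_i$, $-z_j$, and $\eps_{ij}-z_i+z_j$ have the same sign. They add up to $\eps_{ij}$, so they are positive.

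Let $(k,l)$ and $(k',l')$ be the two edges with the largest errors. By Lemma~\ref{Lemma5}(iii), they are heavy, and the left-hand sides of \eqref{eq_local} are at least a positive constant times $d$ for them. Hence, $z_k$ and $-z_{l'}$ are bounded away from zero. The vertices $k$ and $l'$ are distinct and not adjacent, so \eqref{eq_ratio} applies to this pair, and $\Gamma$ is bounded away from one.

Assume now that the graphs are nearly regular. As $d=o(n)$, all row sums of $\mathbf{M}$ are $n+o(n)$. Therefore, $\mu=n+o(n)$, and \eqref{eq_pi} gives $\pi_i=1+o(1)$. Consequently, $v_i=1+o(1)$ and $D_i=(1+o(1))\kappa d$. For each heavy edge, \eqref{eq_local} then implies
\[
z_j=-z_i+o(1),\qquad \frac{\e^{\eps_{ij}-2z_i}}{2d}=\kappa\sinh z_i+o(1).
\]
The second relation can be rearranged as
\[
\e^{3z_i}-\e^{z_i}=\frac{\e^{\eps_{ij}}}{\kappa d}+o(1).
\]
The function $s\mapsto\e^{3s}-\e^s$ has derivative at least two on $[0,\infty)$. Let $s>0$ be the point where it equals $\kappa/\tau$. Lemma~\ref{Lemma5}(iii) shows that $|z_i|\le s+o(1)$ for all $i$, while $z_k=s+o(1)$ and $z_{l'}=-s+o(1)$. By \eqref{eq_ratio}, $\Gamma$ converges to $\gamma=\e^{2s}$. This number satisfies $\sqrt{\gamma}\,(\gamma-1)=\kappa/\tau$, which is the stated equation after squaring.

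\step{Case (c): Below the threshold}
We find a vertex at which the exponential of one least squares residual dominates all the others. No bounded change of $\by$ can then satisfy \eqref{eq_EV} at this vertex. Write $L=\log n$, and let $K$ be a constant with $\max_id_i\le Kd$.

Orient the edges arbitrarily. The vector $\boldsymbol{\rho}=[r_e(\by)]_{e\in E}$ equals $\mathbf{P}\boldsymbol{\eps}$, where $\mathbf{P}$ is the orthogonal projection whose kernel is the $(n-1)$-dimensional space of vectors $[u_i-u_j]_{(i,j)\in E}$. Hence, $\boldsymbol{\rho}$ is a centred normal vector with covariance matrix $\sigma^2\mathbf{P}$. The numbers $R_e=1-P_{ee}\ge0$, which are the effective resistances, satisfy
\begin{equation} \label{eq_P}
\sum_eR_e=n-1,\qquad \sum_{f\neq e}P_{ef}^2=R_e(1-R_e).
\end{equation}
Call an edge \emph{good} if $R_e\le12/(5d)$; note that this bound is at most $3/5$. The average of $R_e$ is below $2/d$, so at least $|E|/6\ge n/3$ edges are good.

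\emph{Many good edges have a large residual.}
For a good edge, let $\zeta_e=\rho_e/(\sigma\sqrt{1-R_e})$, a standard normal variable. By \eqref{eq_P}, its squared correlations with the variables of the other good edges add up to at most $5R_e/2\le3/2$. At most $3L^4/2$ of these correlations exceed $L^{-2}$ in absolute value. A greedy choice therefore gives a set $E_0$ of at least $n/(6L^4)$ good edges whose pairwise correlations lie in $[-L^{-2},L^{-2}]$.

Let $t=\sqrt{2L}-2$, and let $\mathcal{E}_e$ be the event $t\le\zeta_e\le t+1$. Its probability $p_0$ is at least the standard normal density at $t+1$, which is a constant times $\e^{\sqrt{2L}}/n$. Thus, $|E_0|p_0\to\infty$. For distinct $e,f\in E_0$, the joint density of $(\zeta_e,\zeta_f)$ on $[t,t+1]^2$ is $1+o(1)$ times the product of the marginal densities because $(t+1)^2L^{-2}\to0$. By Chebyshev's inequality, at least $|E_0|p_0/2$ of the events $\mathcal{E}_e$, $e \in E_0$, occur with high probability.

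On $\mathcal{E}_e$, the ratio $\e^{\rho_e}/d$ tends to infinity uniformly. Indeed, if $d\le\sqrt L$, this follows from $\rho_e\ge\sigma t\sqrt{2/5}$. If $d>\sqrt L$, then $R_et\le4$, so $\rho_e\ge\sigma(1-R_e)t\ge\log T_n-6\sigma$, and $T_n/d\to\infty$.

\emph{One of these residuals dominates at an endpoint.}
Fix $e\in E_0$, and write $\rho_f=\beta_f\rho_e+\rho_f'$ with $\beta_f=P_{ef}/P_{ee}$. The variable $\rho_f'$ is centred normal, is independent of $\rho_e$, and has variance at most $\sigma^2$. Hence $\mathbb{E}\,\e^{|\rho_f'|}\le2\kappa$. By \eqref{eq_P},
\[
\sum_{f\neq e}\beta_f^2=\frac{R_e}{1-R_e}\le\frac32.
\]
No other edge contains both endpoints of $e$. So $e$ has an endpoint $i(e)$ such that the set $I_e$ of the other edges at $i(e)$ satisfies $\sum_{f\in I_e}\beta_f^2\le3/4$. In particular, $|\beta_f|\le0.9$ on $I_e$, and $|\beta_f\rho_e|>1$ for at most $\rho_e^2$ edges of $I_e$. Put $W_e=\sum_{f\in I_e}\e^{|\rho_f|}$. On $\mathcal{E}_e$,
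\[
\mathbb{E}\left[W_e\mid\rho_e\right]\le2\kappa\left(3Kd+\rho_e^2\,\e^{0.9\rho_e}\right)\le\delta_n^2\,\e^{\rho_e}
\]
for a deterministic sequence $\delta_n\to0$ that does not depend on $e$. By Markov's inequality, the expected number of edges $e\in E_0$ for which $\mathcal{E}_e$ occurs and $W_e>\delta_n\e^{\rho_e}$ is at most $\delta_n|E_0|p_0$. Their number is thus below $|E_0|p_0/2$ with high probability. We conclude that, with high probability, some edge $e$ satisfies
\begin{equation} \label{eq_dom}
\rho_e\ge\sigma t\sqrt{2/5},\qquad W_e\le\delta_n\e^{\rho_e}.
\end{equation}
By a union bound, $\max_f|\rho_f|\le3\sigma\sqrt L$ can be assumed, too.

\emph{A bounded discrepancy is impossible.}
Fix $\Gamma_0\ge1$, suppose that $\Gamma\le\Gamma_0$, and take a solution of \eqref{eq_EV} with $\sum_iv_i=n$. The coordinates of $\bx-\by$ differ by at most $\log\Gamma_0$ at non-adjacent vertices. Since $Kd=o(n)$, any two vertices have a common non-neighbour. Therefore,
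\begin{equation} \label{eq_close}
|r_f(\bx)-\rho_f|\le2\log\Gamma_0\qquad\text{for all } f\in E.
\end{equation}
The row sums of the nonnegative matrix $\bH(\bx)-\mathbf{J}$ are then at most $Kd\,\Gamma_0^2\,\e^{3\sigma\sqrt L}=o(n)$. The second part of \eqref{eq_EV} gives
\[
n\le\lambda v_i\le n+o(n)\max_jv_j \qquad \text{for all } i.
\]
Summing the first inequality shows that $\lambda\ge n$, and hence $\max_iv_i\le2\min_iv_i$ for large $n$. Now the first part of \eqref{eq_EV} at the vertex $i(e)$, together with \eqref{eq_dom} and \eqref{eq_close}, yields
\[
\frac{\e^{\rho_e}}{4\Gamma_0^2}\le|\sinh r_e(\bx)|\le2\sum_{f\in I_e}|\sinh r_f(\bx)|\le\Gamma_0^2W_e\le\Gamma_0^2\delta_n\e^{\rho_e}.
\]
This is a contradiction for large $n$, so $\mathbb{P}(\Gamma\le\Gamma_0)\to0$.

\medskip
Finally, if $d/T_n$ does not tend to infinity, then it has a finite limit along a subsequence. Part (b) or (c) applies to this subsequence, which proves the last statement.
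\end{proof}

\begin{remark} \label{Rem1}
The divergence can be attributed to the eigenvalue optimal completion. Let the graphs be well connected, $d\ge(\log n)^{4K+4}$, and $d/T_n\to0$. With high probability, every missing entry of $\mathbf{B}$ is within a factor $1+o(1)$ of its true value by Lemma~\ref{Lemma4}. Theorem~\ref{Theo1}(c) then shows that some missing entry of $\mathbf{C}$ is wrong by a factor that tends to infinity.
\end{remark}

Above the threshold, both methods estimate all missing entries correctly in the limit. The priorities can still be different.

\begin{theorem} \label{Theo2}
Consider the lognormal model on well connected graphs with $d/T_n\to\infty$. Let $\mu$ and $\bpi$ be the dominant eigenvalue and the positive eigenvector of $\mathbf{J}+(\kappa-1)\operatorname{Adj}(G_n)$. With high probability, $\lambda_{\max}(\mathbf{C})=\mu+O(d^{4/5})$, and the weight vectors can be scaled so that, uniformly in $i$,
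\[
w_i^{LS}=(1+o(1))\,\omega_i,\qquad
w_i^{R}=(1+o(1))\,\pi_i\omega_i,\qquad
w_i^{L}=(1+o(1))\,\frac{\pi_i}{\omega_i}.
\]
Furthermore,
\[
\max_{i,j}\frac{w_i^R/w_j^R}{w_i^{LS}/w_j^{LS}}\to1\ \text{ in probability}
\quad\Longleftrightarrow\quad
\max_id_i-\min_id_i=o(n).
\]
\end{theorem}

\begin{proof}
Since $Q=o(d)$, the solution in Lemma~\ref{Lemma6} has $x_i=o(1)$ by \eqref{eq_z}. The asymptotic formulas follow from Lemmas~\ref{Lemma2}, \ref{Lemma4}, and \ref{Lemma6}. The coordinates of $\bpi$ have mean one, so it remains to show that $\pi_i=1+o(1)$ holds uniformly if and only if the degrees differ by $o(n)$.

If $\pi_i=1+o(1)$, then \eqref{eq_pi} gives $(\kappa-1)d_i=\mu-n+o(n)$ for all $i$, as required.

Conversely, let the degrees differ by $o(n)$. The eigenvalue $\mu$ lies between the smallest and the largest row sum of $\mathbf{M}$, so $\mu-(\kappa-1)d_i=n+o(n)$ for all $i$. At an index where $\pi_i$ is maximal, \eqref{eq_pi} implies $\bigl(\mu-(\kappa-1)d_i\bigr)\pi_i\le n$. At an index where it is minimal, the opposite inequality holds. Hence, $\pi_i=1+o(1)$ uniformly.
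\end{proof}

The bias has a simple source. A known entry and its reciprocal both exceed their true values by the factor $\kappa$ in expectation, whereas the estimated entries are asymptotically exact. A row with many known entries is thus inflated.

\begin{example} \label{Examp2}
Divide the alternatives into two groups of size $n/2$, and let all comparisons be known except for those inside the second group. These graphs contain the complete bipartite graph between the groups, so they are well connected. By symmetry, $\bpi$ is constant on each group. According to \eqref{eq_pi}, the ratio of its values on the first and the second group tends to the positive solution $q$ of $\kappa(q+1)=q(\kappa q+1)$, that is,
\[
q-\frac1q=1-\e^{-\sigma^2/2}.
\]
For $\sigma=1/2$, we get $q\approx1.06$, and Saaty's index $(\lambda_{\max}(\mathbf{C})-n)/(n-1)$ tends to $(\kappa q-1)/2\approx0.10$. Let the true weights be $1$ in the first group and $1.05$ in the second. With high probability, the logarithmic least squares method ranks the whole second group above the first, and the eigenvector method does the opposite. At the same time, $\Gamma\to1$.
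\end{example}

\begin{remark} \label{Rem2}
Normality is not essential for Theorem~\ref{Theo1}(a) and Theorem~\ref{Theo2}. With $\kappa=\mathbb{E}\,\e^{\eps_{ij}}$, their proofs apply to any fixed symmetric error distribution that is not concentrated at zero and satisfies $\mathbb{P}(|\eps_{ij}|>s)\le2\exp(-s^2/(2\sigma^2))$ for all $s>0$. If the errors are bounded, then $Q=O(1)$ and there are no heavy edges for large $n$, so it is enough that $d$ grows faster than every power of $\log n$. This covers matrices drawn uniformly from the Saaty scale. For small matrices of this kind, \citet{AgostonCsato2026} have observed numerically that the average inconsistency is related to the spectral radius of the graph. The formula for $\lambda_{\max}(\mathbf{C})$ is a counterpart of their observation for large matrices.
\end{remark}

\section{Conclusion} \label{Sec4}

The coincidence of the two optimal completions, which is exact for at most four alternatives, returns asymptotically in large matrices if enough comparisons are made. For lognormal errors and well connected graphs of average degree $d\ge4$, the necessary and sufficient condition is $d/\exp(\sigma\sqrt{2\log n})\to\infty$. These are limit theorems, and they do not provide error bounds for a given small order.

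The results reveal two separate weaknesses of the eigenvalue approach. In a sparse design, a few extreme judgements can spoil some estimated entries even when the logarithmic least squares method recovers all of them. In a dense but unbalanced design, the estimated entries are accurate, but the priorities are biased. The second problem has a remedy: by Theorem~\ref{Theo2}, the factor $\pi_i$ cancels from $\sqrt{w_i^R/w_i^L}$. This is in line with the simulations of \citet{Csato2024} for complete matrices, where the row geometric mean lies near the midpoint of the right and the inverse left eigenvectors.

Some questions remain open:
\begin{itemize}
\item How fast does the discrepancy grow below the threshold, and how fast does it approach one above it?
\item What replaces the threshold if the degrees have different orders of magnitude?
\item Do the completions given by other inconsistency indices have thresholds of their own?
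\end{itemize}

\end{document}
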